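\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry,mathtools,enumerate,hyperref,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^{d}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A finite-dimensional maximum principle and polynomial-time global optimization for discrete time mean-field control with periodic costs in one and two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study discrete-time mean-field control of the system $x_{k+1}=x_k+hu_k+w_k$ in dimension one or two, with Gaussian noise, a regular initial density and a sufficiently small step $h$. The control has a quadratic cost. The state cost is bounded, smooth and periodic in the state, and it may depend in a nonconvex way on finitely many moments, such as $\E x_k$. We prove that the maximum principle for this problem is exactly finite-dimensional. Along every extremal, the law of the state modulo the period and the adjoint field are Lipschitz functions of $K$ explicit coordinates, which satisfy a closed deterministic difference equation. The number $K$ depends neither on the step nor on the horizon. We deduce that a control within $\varepsilon$ of the \emph{global} minimum over $N$ steps can be computed in time polynomial in $N$ and $1/\varepsilon$. If the period is allowed to grow with $N$, approximating the minimum becomes NP-hard, already for a scalar state that interacts only through its mean. The algorithm also applies in continuous time, for instance to the synchronization of noisy oscillators.
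\end{abstract}

\tableofcontents

\section{Introduction}

A necessary condition for optimality is useful because it shortens the search for an optimum. For a regular deterministic control problem, Pontryagin's principle leaves a finite-dimensional family of candidates, indexed by the initial value of the adjoint variable. The dimension of this family is the same for every horizon.

The maximum principle for stochastic problems of mean-field type goes back to Andersson and Djehiche \cite{AD}, and discrete-time versions were obtained in \cite{DNW,AM}. Here the reduction seems to be lost. Even if the cost involves the law of the state only through $\E x_k$, the equation for $\E x_k$ is not closed. The unknowns at each time are a probability law and a function, which evolve in opposite directions of time. Without convexity the optimality system may have many solutions, and optimal trajectories need not approach a steady state \cite{Masoero,CM}. Two questions arise. How large is the family of candidates that the maximum principle leaves? Can the best candidate be found efficiently?

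The earlier work that bears most directly on these questions is the following.
\begin{itemize}
\item Ahmadova and Mahmudov \cite{AM}, whose paper is our starting point, derive the adjoint equation and the first-order condition for systems with step $h$ that interact through the mean. Their sufficient condition assumes convexity. In the linear-quadratic case, Riccati equations give a finite-dimensional solution \cite{ELN}.
\item Dynamic programming characterizes the global optimum without convexity, but on the space of probability measures \cite{PW}. Particle approximations \cite{DDJ,BCLR} and Fourier truncations \cite{CD,DM} give finite-dimensional problems whose dimension tends to infinity with the accuracy. Searching a grid in that dimension does not take polynomial time.
\item Descent methods built on the adjoint equation avoid such grids; see \cite{LP,FH}. On a nonconvex problem, however, a descent method can stop at an extremal that is not optimal.
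\item Hardness results are known for finite-state models. Mean--variance optimization is NP-hard \cite{MT}, and computing mean-field equilibria is PPAD-complete \cite{YGH}.
\end{itemize}

The purpose of this paper is to answer both questions for a basic nonconvex model. The state has dimension one or two, the noise is additive and Gaussian, the drift is the control, and the control has a quadratic cost. The mean field enters through a smooth bounded cost that is periodic in the state. The initial density is regular and the step is small. Our contributions are as follows.
\begin{itemize}
\item First, at each time all extremals lie on one Lipschitz manifold, whose dimension is independent of the step and of the horizon (Theorem \ref{thm:reduction}). There is no truncation error.
\item Second, the global minimum can be approximated in time polynomial in the number of steps and the reciprocal of the accuracy (Theorem \ref{thm:algorithm}). The interaction need not be convex, monotone or weak.
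\item Finally, unless $\mathrm{P}=\mathrm{NP}$, no such algorithm exists when the period may grow with the number of steps (Theorem \ref{thm:hard}).
\end{itemize}
We know of no earlier result of the first two kinds for a comparable class of nonconvex mean-field problems, in discrete or in continuous time.

The proof uses several known ideas. Slaving high modes to low modes across a spectral gap is the theory of inertial manifolds \cite{FST}. Mielke \cite{Mielke} adapted it to elliptic equations, which, like our system, are ill posed in both directions. Vukadinovic \cite{Vuk} removed a gradient term from a nonlinear Fokker--Planck equation by a change of variables in order to meet the gap condition. The pair of Hopf--Cole variables is known for continuous-time mean-field games \cite{Gueant}. In discrete time this change of variables does not linearize the equations. Our key estimate, Lemma \ref{lem:HC}, shows that its defect has Lipschitz constant $O(h)$ in suitable norms.

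The paper is organized as follows. Section \ref{sec:math} fixes the framework and Section \ref{sec:main} states the results. Section \ref{sec:bsde} solves the adjoint equation in feedback form. Section \ref{sec:proof} proves the reduction, and Section \ref{sec:global} proves the two theorems on global optimization. Section \ref{sec:app} contains the application.

\section{Mathematical description}\label{sec:math}

\begin{setting}\label{setting}
Let $d\in\{1,2\}$ and $q,N\in\mathbb{N}$. Let $h>0$ satisfy $1/h\in\mathbb{N}$, put $t_k=kh$, and assume $T\coloneqq Nh\geq1$. Let $(\Omega,\F,\mathbb{P})$ be a probability space with a filtration $(\F_k)_{k=0}^N$, and let $\xi\in L^2(\Omega,\F_0,\R^d)$. For $k<N$, let $w_k$ be $\F_{k+1}$-measurable and independent of $\F_k$, with law $\mathcal{N}(0,hI)$ on $\R^d$.

Functions that are $2\pi$-periodic in each coordinate are called periodic and are regarded as functions on $\Td=\R^d/2\pi\mathbb{Z}^d$. The spaces $C^r$, $L^p$, $H^r$ and unmarked integrals refer to $\Td$, and $\|\cdot\|_p$ is the $L^p$ norm. The norm of $H^r$ is defined by the Fourier weights $(1+|j|^2)^r$, $j\in\mathbb{Z}^d$. A star on an operator denotes its adjoint in $L^2$. Matrices carry the operator norm.
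\end{setting}

For $w\sim\mathcal{N}(0,hI)$ put $Gf(x)=\E f(x+w)$. This operator multiplies the $j$th Fourier coefficient by $e^{-h|j|^2/2}$. We use the standard heat kernel estimates
\begin{equation}\label{heat}
\begin{gathered}
\|\nabla G^nf\|_{C^r}\leq C(nh)^{-1/2}\|f\|_{C^r},\qquad
\|G^nf\|_\infty\leq C\big(1+(nh)^{-d/2}\big)\|f\|_1,\\
\|Gf-f\|_{C^r}\leq Ch^{i/2}\|f\|_{C^{r+i}},\qquad
\|Gf-f\|_{H^r}\leq Ch^{i/2}\|f\|_{H^{r+i}},
\end{gathered}
\end{equation}
which hold for $n\geq1$ and $i=1,2$.

\section{Statement of main results}\label{sec:main}

An admissible control is a sequence $u=(u_k)_{k=0}^{N-1}$ with $u_k\in L^2(\Omega,\F_k,\R^d)$. The state equation is
\begin{equation}\label{state}
x_{k+1}=x_k+hu_k+w_k,\qquad x_0=\xi,
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
\J(u)=\E\,l_N(x_N,y_N)+h\sum_{k=0}^{N-1}\E\Big[\tfrac12|u_k|^2+l_k(x_k,y_k)\Big],
\qquad y_k=\E\chi(x_k).
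\end{equation}
Here $l_k:\R^d\times\R^q\to\R$ and $\chi(x)=\chi_1x+\chi_0(x)$, with $\chi_1\in\R^{q\times d}$ and $\chi_0:\R^d\to\R^q$. The choice $\chi(x)=x$ gives interaction through the mean, as in \cite{AM}.

\medskip
\textbf{Problem ($\mathcal{P}$).} Minimize \eqref{cost} over all admissible controls.
\medskip

We make the following assumptions, in which $L\geq1$ is arbitrary.
\begin{description}
\item[(A1)] The functions $l_k$ and $\chi_0$ are of class $C^8$, and their partial derivatives of orders $0,\dots,8$ are bounded by $L$. Moreover, $|\chi_1|\leq L$.
\item[(A2)] The functions $l_k(\cdot,y)$ and $\chi_0$ are $2\pi$-periodic in each coordinate.
\item[(A3)] We have $|\E\xi|\leq L$, and $\xi$ modulo $2\pi$ has a density $\mu^\circ$ with $\|\mu^\circ\|_{C^1}\leq L$.
\end{description}
Unless stated otherwise, $C$ and $h_0$ denote positive constants that depend only on $(d,q,L)$. They may change from line to line.

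The adjoint equation of a control $u$ is
\begin{equation}\label{adjoint}
\begin{cases}
p_k=\E\{p_{k+1}\mid\F_k\}-h\big(\nabla_xl_k(x_k,y_k)+\nabla\chi(x_k)^{\intercal}\lambda_k\big),\\
p_N=-\nabla_xl_N(x_N,y_N)-\nabla\chi(x_N)^{\intercal}\lambda_N,\\
\lambda_k=\E\,\nabla_yl_k(x_k,y_k).
\end{cases}
\end{equation}
A variation $\delta u$ changes $x_k$ by $h\sum_{i<k}\delta u_i$. Hence the G\^ateaux derivative of $\J$ in this direction is $h\sum_k\E\langle u_k-\E\{p_{k+1}\mid\F_k\},\delta u_k\rangle$. We call $u$ an \emph{extremal} if
\begin{equation}\label{mp}
u_k=\E\{p_{k+1}\mid\F_k\},\qquad k=0,\dots,N-1.
\end{equation}
Every optimal control is an extremal. For $\chi(x)=x$, the system \eqref{adjoint}--\eqref{mp} is the maximum principle of \cite{AM} for our problem.

To describe the extremals we use the Hilbert space
\[
\X=H^2\times L^2\times(\R^d)^3,\qquad Z=(\phi,\psi,a,s,\beta)\in\X .
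\]
For $\gamma>0$, let $\Pi$ be the orthogonal projection of $\X$ that keeps $a,s,\beta$ and the Fourier modes of $\phi$ and $\psi$ with $|j|^2/2<\gamma$. Its rank is
\[
K=3d+2\,\#\{j\in\mathbb{Z}^d:|j|^2<2\gamma\}.
\]

\begin{theorem}\label{thm:reduction}
Assume Setting \ref{setting} and (A1)--(A3). There are $h_0,\gamma,C>0$, depending only on $(d,q,L)$, such that the following holds for all $h\leq h_0$ and all $N$.
\begin{enumerate}[(i)]
\item An optimal control exists. To every extremal there correspond deterministic elements $Z_k=(\phi_k,\psi_k,a_k,s_k,\beta_k)\in\X$, with $\phi_k>0$, $\int\phi_k=1$ and $s_k=h\sum_{i=1}^k\beta_i$, such that
\[
p_k=\beta_k+\nabla\log\phi_k(x_k-s_k),\qquad \E x_k=a_k+s_k,
\]
and $x_k-s_k$ modulo $2\pi$ has density $\phi_k\psi_k$.
\item There are $2$-Lipschitz maps $\Gamma_k:\Pi\X\to\X$ and $C$-Lipschitz maps $F_k:\Pi\X\to\Pi\X$, determined by the data, such that for every extremal the coordinates $\zeta_k=\Pi Z_k$ satisfy
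\begin{equation}\label{closed}
Z_k=\Gamma_k(\zeta_k)\quad(0\leq k\leq N),\qquad
\zeta_{k+1}=\zeta_k+hF_k(\zeta_k)\quad(0\leq k<N).
\end{equation}
Two extremals whose coordinates agree at one time are equal.
\end{enumerate}
\end{theorem}

In the next two theorems, an algorithm reads the data $l_k,\chi_0,\chi_1,\mu^\circ,\E\xi$ through a subroutine that returns their values at rational points to any requested number of digits. Running time counts these calls and all bit operations.

\begin{theorem}\label{thm:algorithm}
Fix $d\in\{1,2\}$, $q$ and $L$. There are $h_0,C>0$ and a deterministic algorithm with the following property. Given $\varepsilon\in(0,1)$ and a problem satisfying Setting \ref{setting} and (A1)--(A3) with $h\leq h_0$, it returns in time $(N/\varepsilon)^C$ a feedback control $u$ and a number $V$ such that
\[
\J(u)\leq\min\J+\varepsilon,\qquad |V-\min\J|\leq\varepsilon .
\]
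\end{theorem}

\begin{theorem}\label{thm:hard}
Let $d=q=1$ and $\chi(x)=x$, and fix any step $h$ as in Setting \ref{setting}. Consider the problems that satisfy (A1)--(A3) with a suitable absolute constant $L$ and with $2\pi$ replaced by a given period $R\leq N^2$. If $\inf\J$ can be approximated within $1$ on this class in time polynomial in $N$, then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{remark}
The dimension $K$ and the exponent in Theorem \ref{thm:algorithm} produced by our proof grow very quickly with $L$. The point is that they do not depend on $h$, $T$ or $\varepsilon$. We do not claim that the algorithm is practical.
\end{remark}

\section{Backward stochastic difference equations}\label{sec:bsde}

In this section we solve \eqref{adjoint}--\eqref{mp} in feedback form, with bounds that are uniform in $h$ and $N$.

Call a periodic function $v\in C^1$ \emph{regular} if $g=Gv$ satisfies $h\|\nabla^2g\|_\infty\leq1/2$. In that case
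\[
S(v)(x)\coloneqq\min_{u\in\R^d}\Big\{\frac h2|u|^2+g(x+hu)\Big\}
\]
is a strongly convex minimization. Its minimizer $\alpha=\alpha_v(x)$ is smooth and periodic, and
\begin{equation}\label{alpha}
\alpha=-\nabla g(x+h\alpha)=-\nabla S(v),\qquad
\nabla\alpha=-\big[(I+h\nabla^2g)^{-1}\nabla^2g\big](x+h\alpha).
\end{equation}
In particular $h|\nabla\alpha|\leq1$. We also have
\begin{equation}\label{Sv}
S(v)=g+h\Big(\frac12|\alpha|^2+\int_0^1\alpha\cdot\nabla g(x+th\alpha)\,dt\Big).
\end{equation}

\begin{lemma}\label{lem:regularity}
Let $U_0,\dots,U_N$ be periodic with $\|U_k\|_{C^7}\leq L'$. There are $h_0$ and $C$, depending only on $d$ and $L'$, such that for $h\leq h_0$ the recursion
\begin{equation}\label{bellman}
v_N=U_N,\qquad v_k=S(v_{k+1})+hU_k
\end{equation}
defines regular functions with $\|\nabla v_k\|_{C^6}\leq C$.
\end{lemma}

\begin{proof}
Choose $\ell\geq1$, depending only on $d$ and $L'$, with $|\nabla^2U_k|\leq\ell$. We show by backward induction that $\nabla^2v_k\leq2\ell I$. This holds for $k=N$. Suppose that it holds for some $k$. Since $\partial_iv_k$ vanishes somewhere on every circle in the $i$th coordinate direction, we get $|\partial_iv_k|\leq4\pi\ell$. By \eqref{heat}, $h\|\nabla^2Gv_k\|_\infty\leq C\sqrt h$, so $v_k$ is regular if $h_0$ is small. The function $t/(1+ht)$ is increasing for $t>-1/h$. Thus, if $k\geq1$, \eqref{alpha} gives
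\[
\nabla^2v_{k-1}\leq\Big(\frac{2\ell}{1+2h\ell}+h\ell\Big)I\leq2\ell I,
\]
which completes the induction.

Put $g_k=Gv_k$ and $m_r=\max_k\|\nabla g_k\|_{C^r}<\infty$. We have shown that $m_0\leq C$. Write $v_k=g_{k+1}+hR_k$, where $R_k$ is $U_k$ plus the bracket in \eqref{Sv} for $v=v_{k+1}$. Then
\begin{equation}\label{duhamel}
g_k=G^ng_{k+n}+h\sum_{i=1}^nG^iR_{k+i-1},\qquad k+n\leq N.
\end{equation}
Let $1\leq r\leq6$ and suppose that $m_{r-1}\leq C$. We claim that
\begin{equation}\label{tame}
\|\alpha_{v_{k+1}}\|_{C^r}+\|R_k\|_{C^r}\leq C(1+m_r).
\end{equation}
For $r=1$ this follows from \eqref{alpha}, \eqref{Sv} and $h|\nabla\alpha|\leq1$. For $r\geq2$, differentiate these formulas further. The derivatives $\nabla^{r+1}g$ and $\nabla^r\alpha$ occur linearly, and all other factors are bounded in terms of $m_{r-1}$. This proves \eqref{tame}.

Take $\tau\in[h,1]$ and use \eqref{duhamel} with $n=\min\{\lceil\tau/h\rceil,N-k\}$. The gradient of the first term has $C^r$ norm at most $C\tau^{-1/2}m_{r-1}$ if $n=\lceil\tau/h\rceil$, and at most $\|\nabla U_N\|_{C^r}$ otherwise. Since $h\sum_{i\leq n}(ih)^{-1/2}\leq C\sqrt\tau$, we obtain
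\[
m_r\leq C\tau^{-1/2}+C\sqrt\tau\,(1+m_r).
\]
Fix $\tau$ with $C\sqrt\tau\leq1/2$ and require $h_0\leq\tau$. Then $m_r\leq C$. After six steps we have $m_6\leq C$. The lemma now follows from \eqref{tame} and $\nabla v_k=-\alpha_{v_{k+1}}+h\nabla U_k$.
\end{proof}

Given vectors $y_k,\lambda_k\in\R^q$ with $|\lambda_k|\leq\sqrt q\,L$, define
\begin{equation}\label{frame}
\begin{gathered}
\beta_N=-\chi_1^{\intercal}\lambda_N,\qquad \beta_k=\beta_{k+1}-h\chi_1^{\intercal}\lambda_k,\qquad
s_0=0,\qquad s_{k+1}=s_k+h\beta_{k+1},\\
U_k=l_k(\cdot+s_k,y_k)+\lambda_k\cdot\chi_0(\cdot+s_k).
\end{gathered}
\end{equation}
The shift $s_k$ removes the non-periodic part of the interaction. Since $\|U_k\|_{C^7}\leq C$, Lemma \ref{lem:regularity} applies and gives functions $v_k$.

\begin{lemma}\label{lem:feedback}
Assume (A1)--(A2) and $h\leq h_0$. Then an optimal control exists. Every extremal satisfies
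\begin{equation}\label{feedback}
p_k=\beta_k-\nabla v_k(x_k-s_k),\qquad u_k=\beta_{k+1}+\alpha_{v_{k+1}}(x_k-s_k),
\end{equation}
where \eqref{frame} and \eqref{bellman} are formed with its own vectors $y_k$ and $\lambda_k$.
\end{lemma}

\begin{proof}
Consider a bounded sequence of admissible controls that satisfy \eqref{mp} up to $o(1)$. Here $o(1)$ denotes a term that tends to zero in $L^2(\Omega)$ along the sequence, with $h$ and $N$ fixed. Pass to a subsequence along which the vectors $y_k$ and $\lambda_k$ converge, and form \eqref{frame} and \eqref{bellman} with their limits. Put $\tilde x_k=x_k-s_k$, $\tilde u_k=u_k-\beta_{k+1}$ and $\tilde p_k=p_k-\beta_k$. Then $\tilde x_{k+1}=\tilde x_k+h\tilde u_k+w_k$, and
\[
\tilde u_k=\E\{\tilde p_{k+1}\mid\F_k\}+o(1),\qquad
\tilde p_k=\tilde u_k-h\nabla U_k(\tilde x_k)+o(1).
\]
Moreover $\tilde p_N=-\nabla v_N(\tilde x_N)+o(1)$. Suppose that $\tilde p_{k+1}=-\nabla v_{k+1}(\tilde x_{k+1})+o(1)$. Then
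\[
\tilde u_k=-\nabla Gv_{k+1}(\tilde x_k+h\tilde u_k)+o(1).
\]
The first term on the right is $\frac12$-Lipschitz in $\tilde u_k$, with fixed point $\alpha_{v_{k+1}}(\tilde x_k)$. Hence $\tilde u_k=\alpha_{v_{k+1}}(\tilde x_k)+o(1)$, and \eqref{alpha} gives $\tilde p_k=-\nabla v_k(\tilde x_k)+o(1)$. By backward induction, \eqref{feedback} holds up to $o(1)$ for all $k$. The feedbacks are Lipschitz, so a forward induction shows that the states and controls converge in $L^2(\Omega)$.

Applied to a constant sequence, this proves \eqref{feedback}. The functional $\J$ is continuous, G\^ateaux differentiable and bounded below. By Ekeland's principle \cite{Ekeland}, it has a minimizing sequence whose derivatives tend to zero. This sequence is bounded because the $l_k$ are bounded. A subsequence therefore converges, and its limit is optimal.
\end{proof}

\section{Proof of Theorem \ref{thm:reduction}}\label{sec:proof}

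For an extremal, let $\mu_k$ be the density of $x_k-s_k$ modulo $2\pi$, and set
\begin{equation}\label{Zdef}
\phi_k=\frac{e^{-v_k}}{\int e^{-v_k}},\qquad \psi_k=\frac{\mu_k}{\phi_k},\qquad a_k=\E x_k-s_k .
\end{equation}
Part (i) follows from Lemma \ref{lem:feedback}. For part (ii) we show that $\phi_k$ and $\psi_k$ solve a backward and a forward heat equation, up to terms with Lipschitz constant $O(h)$.

\subsection{The discrete Hopf--Cole transformation}

For $M\geq1$ consider the convex set
\[
\mathcal{C}_M=\{\phi\in C^4:\ \phi\geq1/M,\ \|\phi\|_{C^4}\leq M\},
\]
with the distance of $H^2$. Let $\phi\in\mathcal{C}_M$ and $v=-\log\phi$. If $h$ is small in terms of $M$, then $v$ is regular. We write $\alpha_\phi$ for $\alpha_v$ and define
\[
P_\phi f(x)=Gf(x+h\alpha_\phi(x)),\qquad \cS(\phi)=e^{-S(v)},\qquad
\K_\phi f=\cS(\phi)\,P_\phi(f/\phi).
\]
Thus $P_\phi$ is the transition operator of the feedback $\alpha_\phi$.

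\begin{lemma}\label{lem:HC}
There are $h_0$ and $C$, depending only on $d$ and $M$, such that for $h\leq h_0$ and $\phi,\tilde\phi\in\mathcal{C}_M$:
\begin{enumerate}[(a)]
\item $\|\K_\phi-G\|_{H^2\to H^2}\leq Ch$, and $\|\K_\phi^*-G\|_{L^p\to L^p}\leq Ch$ for $p=2,\infty$;
\item the map $\phi\mapsto h^{-1}(\cS(\phi)-G\phi)$ is bounded by $C$ and $C$-Lipschitz into $H^2$, and the map $\phi\mapsto\alpha_\phi$ is $C$-Lipschitz into $L^2$;
\item $\|(\K_\phi^*-\K_{\tilde\phi}^*)f\|_2\leq Ch\|f\|_\infty\|\phi-\tilde\phi\|_{H^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_\phi$. Shifting the Gaussian variable gives
$P_\phi f(x)=\E[e^{\alpha\cdot w-h|\alpha|^2/2}f(x+w)]$. Therefore
\begin{equation}\label{kernel}
\K_\phi f(x)=\E\big[e^{\cE(x,w)}f(x+w)\big],\qquad
\K_\phi^*f(x)=\E\big[e^{\cE(x-w,w)}f(x-w)\big],
\end{equation}
where
\begin{equation}\label{exponent}
\cE(x,w)=\big[v(x+w)-v-\nabla v\cdot w\big]+(\alpha+\nabla v)\cdot w+\big[v-S(v)\big]-\frac h2|\alpha|^2 .
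\end{equation}
Functions without an argument are evaluated at $x$.

We have $\|v\|_{C^4}\leq C$, and hence $\|\alpha\|_{C^3}\leq C$ by \eqref{alpha}. From \eqref{heat}, \eqref{alpha} and \eqref{Sv} we get
\[
\|\alpha+\nabla v\|_{C^2}\leq C\sqrt h,\qquad \|v-S(v)\|_{C^2}\leq Ch .
\]
Together with Taylor's formula, this gives
$\|\cE(\cdot,w)\|_{C^2}\leq C\min\{h+|w|^2,\,1+|w|\}$. Since $C^2$ is an algebra,
\[
\E\big\|e^{\cE(\cdot,w)}-1\big\|_{C^2}\leq C\,\E\big[(h+|w|^2)e^{C|w|}\big]\leq Ch .
\]
Translations are isometries of $H^2$ and $L^p$, and functions in $C^2$ are bounded multipliers on these spaces. So (a) follows from \eqref{kernel} and Minkowski's inequality.

Next put $\eta=\tilde\phi-\phi$ and differentiate along the segment $\phi+t\eta$, which lies in $\mathcal{C}_M$. A dot denotes the derivative in $t$, and all objects are taken at the current point of the segment. We have $\dot v=-e^{v}\eta$, so $\|\dot v\|_{H^2}\leq C\|\eta\|_{H^2}$. The implicit function theorem and \eqref{alpha} give
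\[
\frac{d}{dt}S(v)=P\dot v,\qquad
\dot\alpha=-\big[(I+h\nabla^2Gv)^{-1}\nabla G\dot v\big](x+h\alpha).
\]
The first identity shows that $\frac{d}{dt}\cS=\K\eta$. Also $\cS(\phi)=\K_\phi\phi$. Thus (a) implies the assertions about $\cS$ in (b).

If $h_0$ is small, the maps $x\mapsto x+\theta h\alpha(x)$, $0\leq\theta\leq1$, are diffeomorphisms of $\Td$ with Jacobian at least $1/2$. Hence, for $f\in H^1$,
\[
\|f(\cdot+h\alpha)\|_2\leq C\|f\|_2,\qquad \|f(\cdot+h\alpha)-f\|_2\leq Ch\|\nabla f\|_2 .
\]
Combining these bounds with \eqref{heat}, we obtain
\[
\|\dot\alpha+\nabla\dot v\|_2\leq C\sqrt h\,\|\dot v\|_{H^2},\qquad
\|\dot v-P\dot v\|_2\leq Ch\|\dot v\|_{H^2}.
\]
The first bound completes (b). Differentiating \eqref{exponent} term by term gives
\[
\dot\cE=\big[\dot v(x+w)-\dot v-\nabla\dot v\cdot w\big]+(\dot\alpha+\nabla\dot v)\cdot w+\big[\dot v-P\dot v\big]-h\alpha\cdot\dot\alpha ,
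\]
so $\|\dot\cE(\cdot,w)\|_2\leq C(h+|w|^2)\|\eta\|_{H^2}$. By \eqref{kernel},
\[
\|\dot\K^*f\|_2\leq C\|f\|_\infty\,\E\big[e^{C|w|}\|\dot\cE(\cdot,w)\|_2\big]\leq Ch\|f\|_\infty\|\eta\|_{H^2}.
\]
Integration in $t$ proves (c).
\end{proof}

\subsection{A semilinear form of the maximum principle}

Write $Z=(\phi,\Psi)$ with $\Psi=(\psi,a,s,\beta)$, and let $G$ act as the identity on $(a,s,\beta)$.

\begin{lemma}\label{lem:semilinear}
Assume (A1)--(A3) and $h\leq h_0$. There are maps
\[
A_k:\X^2\to H^2,\quad B_k:\X^2\to L^2\times(\R^d)^3,\quad A_\star:\X\to H^3,\quad B_\star:\X\to H^1,
\]
globally $C$-Lipschitz and of norm at most $C$ at the origin, such that every extremal satisfies
\begin{equation}\label{semilinear}
\begin{cases}
\phi_k=G\phi_{k+1}+hA_k(Z_k,Z_{k+1}),&\phi_N=A_\star(Z_N),\\
\Psi_{k+1}=G\Psi_k+hB_k(Z_k,Z_{k+1}),&\psi_0=B_\star(Z_0).
\end{cases}
\end{equation}
\end{lemma}

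\begin{proof}
\emph{Step 1: bounds along extremals.} By Lemma \ref{lem:regularity}, $\phi_k\geq1/C$ and $\|\phi_k\|_{C^7}\leq C$. Adding a constant to $v$ adds the same constant to $S(v)$ and does not change $\alpha_v$. Thus \eqref{feedback} gives $\mu_{k+1}=P^*_{\phi_{k+1}}\mu_k$. By \eqref{bellman} and \eqref{Zdef},
\begin{equation}\label{phipsi}
\phi_k=b_k\,\cS(\phi_{k+1}),\qquad \psi_{k+1}=\K^*_{\phi_{k+1}}(b_k\psi_k),\qquad
b_k=\frac{e^{-hU_k}}{\int e^{-hU_k}\cS(\phi_{k+1})}.
\end{equation}
Since $\int G\phi_{k+1}=1$, Lemma \ref{lem:HC} shows that $\|b_k-1\|_\infty\leq Ch$ and
\[
\|\psi_{k+1}-G\psi_k\|_\infty\leq Ch\|\psi_k\|_\infty .
\]
Moreover $\|\psi_k\|_1\leq C$ and $\|\psi_0\|_\infty\leq C$. Let $m=\max_k\|\psi_k\|_\infty<\infty$ and $\tau\in[h,1]$. Iterate over the last $\lceil\tau/h\rceil$ steps, or back to time $0$, and use \eqref{heat}. This gives $m\leq C\tau^{-d/2}+C\tau m$. Taking $\tau$ small and $h_0\leq\tau$, we obtain $m\leq C$.

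Consequently there is $M=M(d,q,L)$ such that, along every extremal,
\[
\phi_k\geq1/M,\qquad |\widehat{\phi_k}(j)|\leq M(1+|j|)^{-7},\qquad
0\leq\psi_k\leq M,\qquad |\widehat{\psi_k}(j)|\leq M .
\]

\emph{Step 2: cut-offs.} For $\phi\in H^2$, define $\phi^\flat$ by projecting each Fourier coefficient $\widehat\phi(j)$ onto the disc of radius $M(1+|j|)^{-7}$. This operation is $1$-Lipschitz in $H^2$. Its range is bounded in $C^4$, because $\sum_j(1+|j|)^{-3}<\infty$. Fix a piecewise polynomial $\vartheta\in C^8(\R)$ with $\vartheta\geq1/(2M)$ and $\vartheta(t)=t$ for $t\geq1/M$, and put $\bar\phi=\vartheta(\phi^\flat)$. The map $\phi\mapsto\bar\phi$ is Lipschitz from $H^2$ into $\mathcal{C}_{M'}$ for some $M'=M'(d,q,L)$.

For $\psi\in L^2$, define $\bar\psi$ by projecting its Fourier coefficients onto the disc of radius $M$ and then projecting its values onto $[0,M]$. This operation is $1$-Lipschitz in $L^2$. The product $\bar\mu=\bar\phi\bar\psi$ is uniformly bounded, and it is Lipschitz from $\X$ into $L^2$. By Step 1, the cut-offs leave every extremal unchanged.

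\emph{Step 3: the nonlinear terms.} For $Z,Z'\in\X$ and a given $k$, put
\begin{equation}\label{ydef}
y=\chi_1(a+s)+\int\chi_0(\cdot+s)\bar\mu,\qquad \lambda=\int\nabla_yl_k(\cdot+s,y)\bar\mu,
\end{equation}
and
\[
U=l_k(\cdot+s,y)+\lambda\cdot\chi_0(\cdot+s),\qquad
c=\frac{\int e^{-hU}\cS(\bar\phi')}{\int\bar\phi'},\qquad b=\frac{e^{-hU}}{c}.
\]
By (A1), $y$ is Lipschitz, $\lambda$ is bounded and Lipschitz, and $U$ is bounded and Lipschitz into $C^7$. We have
\[
\frac{c-1}{h}\int\bar\phi'=\int\frac{e^{-hU}-1}{h}\,\cS(\bar\phi')+\int\frac{\cS(\bar\phi')-G\bar\phi'}{h}.
\]
By Lemma \ref{lem:HC}(b), $(c-1)/h$ is bounded and Lipschitz. For small $h_0$, the same is then true of $(b-1)/h$ with values in $C^7$. Define
\begin{align*}
A_k&=\frac{b-1}{h}\,\cS(\bar\phi')+\frac{\cS(\bar\phi')-G\bar\phi'}{h},\\
B_k&=\Big(\frac{\K^*_{\bar\phi'}-G}{h}(b\bar\psi)+G\Big(\frac{b-1}{h}\bar\psi\Big),\ \int\alpha_{\bar\phi'}\bar\mu,\ \beta',\ \chi_1^{\intercal}\lambda\Big).
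\end{align*}
Lemma \ref{lem:HC} shows that these maps are Lipschitz uniformly in $h$. Part (c) applies because $b\bar\psi$ is uniformly bounded. Finally, put $B_\star=\mu^\circ/\bar\phi$ and $A_\star=e^{-U}/\int e^{-U}$, where $U$ is formed with $k=N$. These maps are bounded and Lipschitz into $H^1$ and $H^3$, respectively. The system \eqref{semilinear} now follows from \eqref{phipsi}, \eqref{frame} and the expectation of \eqref{state}.
\end{proof}

\subsection{The spectral gap and the fixed point}

\begin{lemma}\label{lem:gap}
Let $d\leq2$. For every $D\geq1$ there is $\gamma\geq D$ such that $\big||j|^2/2-\gamma\big|\geq D$ for all $j\in\mathbb{Z}^d$.
\end{lemma}

\begin{proof}
This is classical. Take distinct primes $r_1,\dots,r_m$ congruent to $3$ modulo $4$. By the Chinese remainder theorem there is $n\geq1$ with $n+i\equiv r_i\pmod{r_i^2}$ for $1\leq i\leq m$. Then $r_i$ divides $n+i$ exactly once, so $n+i$ is not a sum of two squares. It suffices to take $m\geq4D$ and $\gamma=n/2+m/4$.
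\end{proof}

We now complete the proof of Theorem \ref{thm:reduction}. Let $D\geq1$, take $\gamma$ from Lemma \ref{lem:gap}, and assume $\gamma h\leq1$. Put $Q=I-\Pi$, and let $\Pi$ and $Q$ also act on the individual components of $Z$. The operator $G$ is invertible on the range of $\Pi$, and
\begin{equation}\label{dichotomy}
\begin{gathered}
\|G^iQ\|\leq e^{-(\gamma+D)hi}\quad(i\geq0),\qquad
\|G^i\Pi\|\leq e^{(\gamma-D)h|i|}\quad(i\in\mathbb{Z}),\\
\|Qf\|_{H^r}\leq\gamma^{-1/2}\|f\|_{H^{r+1}} .
\end{gathered}
\end{equation}

Fix a reference time $n\in\{0,\dots,N\}$ and $\zeta=(\zeta^\phi,\zeta^\Psi)\in\Pi\X$. Equip the sequences $\mathbf{Z}=(Z_k)_{k=0}^N$ in $\X$ with the norm
\[
\|\mathbf{Z}\|_{(n)}=\max_k e^{-\gamma h|k-n|}\|Z_k\|_{\X}.
\]
We solve for the high modes from the boundary conditions, and for the low modes from time $n$. That is, we define $\mathcal{T}_{n,\zeta}(\mathbf{Z})=(\phi_k^+,\Psi_k^+)_{k=0}^N$ by
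\begin{equation}\label{LP}
\begin{aligned}
Q\phi^+_k&=G^{N-k}QA_\star(Z_N)+h\sum_{i=k}^{N-1}G^{i-k}QA_i,\\
Q\Psi^+_k&=G^{k}QB_\star(Z_0)+h\sum_{i=0}^{k-1}G^{k-1-i}QB_i,\\
\Pi\phi^+_k&=G^{n-k}\zeta^\phi+h\sum_{i=k}^{n-1}G^{i-k}\Pi A_i,\\
\Pi\Psi^+_k&=G^{k-n}\zeta^\Psi+h\sum_{i=n}^{k-1}G^{k-1-i}\Pi B_i .
\end{aligned}
\end{equation}
Here $A_i$ and $B_i$ are evaluated at $(Z_i,Z_{i+1})$, and $\sum_{i=r}^{r'-1}$ means $-\sum_{i=r'}^{r-1}$ when $r'<r$. By \eqref{semilinear}, the sequence of every extremal is a fixed point of $\mathcal{T}_{n,\zeta}$ with $\zeta=\Pi Z_n$.

We estimate the Lipschitz constant of $\mathcal{T}_{n,\zeta}$. In this paragraph $C$ is independent of $D$ and $\gamma$. Since $Dh\leq\gamma h\leq1$, shifting an index by one changes each exponential by a factor of at most $e^2$. If two sequences are at distance $\delta$, the corresponding values of $A_i$ and $B_i$ differ by at most $C\delta e^{\gamma h|i-n|}$. In the first two sums of \eqref{LP} we use
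\[
|i-n|-|k-n|\leq|i-k|.
\]
In the last two sums $i$ lies between $k$ and $n$, so
\[
|i-n|-|k-n|=-|i-k|.
\]
In all four cases, \eqref{dichotomy} shows that the $i$th term contributes at most $C\delta he^{-Dh|i-k|}$ to the weighted norm. The sum over $i$ is at most $C\delta/D$, whatever the value of $N$. The two boundary terms contribute at most $C\delta\gamma^{-1/2}$, because $A_\star$ and $B_\star$ have one derivative more than the norm of $\X$ requires. The Lipschitz constant is therefore at most $CD^{-1/2}$.

Fix $D$ so that this constant is at most $1/2$. This fixes $\gamma$, and we reduce $h_0$ so that $\gamma h_0\leq1$. Then $\mathcal{T}_{n,\zeta}$ has a unique fixed point $\mathbf{Z}^n(\zeta)$. By \eqref{dichotomy}, $\mathcal{T}_{n,\zeta}$ is $1$-Lipschitz in $\zeta$, so $\mathbf{Z}^n$ is $2$-Lipschitz. Define
\[
\Gamma_n(\zeta)=\mathbf{Z}^n(\zeta)_n,\qquad
F_n(\zeta)=h^{-1}\big(\Pi\,\mathbf{Z}^n(\zeta)_{n+1}-\zeta\big)\quad(n<N).
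\]
The map $\Gamma_n$ is $2$-Lipschitz. By \eqref{LP},
\[
F_n(\zeta)=\Big(\frac{G^{-1}-I}{h}\zeta^\phi-G^{-1}\Pi A_n,\ \frac{G-I}{h}\zeta^\Psi+\Pi B_n\Big).
\]
Since $\|(G^{\pm1}-I)\Pi\|\leq2\gamma h$, the map $F_n$ is Lipschitz with a constant that depends only on $(d,q,L)$.

By uniqueness of the fixed point, the whole sequence of an extremal equals $\mathbf{Z}^n(\zeta_n)$. This gives \eqref{closed}. By \eqref{feedback}, it also shows that $\zeta_n$ determines the extremal. Theorem \ref{thm:reduction} is proved. \qed

\section{Global optimality}\label{sec:global}

\subsection{Proof of Theorem \ref{thm:algorithm}}

Equation \eqref{closed} may amplify errors by a factor $e^{CT}$, so a grid search over $\zeta_0$ would be too slow. Instead we cover the manifold separately at each time and solve a shortest path problem. Recall that $T\leq N$ and $1/h\leq N$.

\emph{Step 1: evaluation of $\Gamma_n$.} Let $\delta\in(0,1)$ and $|\zeta|\leq CT^2$. We claim that $\Gamma_n(\zeta)$ can be computed within $\delta$ in time $(N/\delta)^C$. Iterate the contraction \eqref{LP} $O(\log(N/\delta))$ times, starting from zero. Suppose that $A_i,B_i,A_\star,B_\star$ are evaluated with error at most $\delta'$ in the norms of the components of $\X$. By the estimates following \eqref{LP}, the total effect on the weighted norm is at most $C\delta'$. We take $\delta'=\delta/C$.

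Uniformly in their arguments, $A_i$ and $A_\star$ are bounded in $H^3$ by $Ch^{-1}$. The function component of $B_i$, and $B_\star$, are bounded in $H^1$ by $Ch^{-C}$. For $B_i$ this holds because $\K_\phi^*f=\phi^{-1}P_\phi^*(\cS(\phi)f)$, and $P_\phi^*$ is a push-forward followed by Gaussian convolution. We may therefore represent all iterates by trigonometric polynomials of one fixed degree $(N/\delta)^C$.

The cut-offs bound the Fourier coefficients of these polynomials, so $\bar\phi$ and $\bar\psi$ have Lipschitz constants at most $(N/\delta)^C$. The value $\alpha_{\bar\phi}(x)$ is found by iterating the contraction in \eqref{alpha}, and $\nabla_yl_k$ by difference quotients. Each required Fourier coefficient is then given by a bounded number of nested $d$-dimensional integrals. After the Gaussian tails are truncated, the domains, the integrands and their Lipschitz constants are polynomially bounded, so Riemann sums of polynomial size suffice. The iterates have norm at most $e^{CT}$, so polynomially many digits suffice as well. This proves the claim.

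\emph{Step 2: candidate sets.} Let $(\widehat Z_k)$ be the sequence of an optimal control. By \eqref{frame}, \eqref{feedback} and Step 1 of the proof of Lemma \ref{lem:semilinear}, $\|\widehat Z_k\|_{\X}\leq CT^2$. For each $k$, apply Step 1 to a $\delta$-net of the ball of this radius in $\Pi\X$. We obtain a set $\mathcal{G}_k\subset\X$ of at most $(CT^2/\delta)^K$ points, each of norm at most $CT^2$. By \eqref{closed}, one of them is within $3\delta$ of $\widehat Z_k$.

\emph{Step 3: paths and controls.} Let $\mathbf{Z}=(Z_k)$ be any sequence with $\|Z_k\|_{\X}\leq CT^2$. Write $\alpha_k=\alpha_{\bar\phi_k}$ and $P_k=P_{\bar\phi_k}$, and let $\bar\mu_k$ and $y_k$ be formed from $Z_k$ as in \eqref{ydef}. Define its nominal cost and its defect by
\begin{align*}
\mathcal{I}(\mathbf{Z})={}&\int l_N(\cdot+s_N,y_N)\bar\mu_N
+h\sum_{k<N}\int\Big[\tfrac12|\beta_{k+1}+\alpha_{k+1}|^2+l_k(\cdot+s_k,y_k)\Big]\bar\mu_k,\\
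\mathcal{D}(\mathbf{Z})={}&\|\bar\mu_0-\mu^\circ\|_1+|a_0-\E\xi|+|s_0|
+\sum_{k<N}\|\bar\mu_{k+1}-P_{k+1}^*\bar\mu_k\|_1\\
&+\sum_{k<N}\Big(\Big|a_{k+1}-a_k-h\int\alpha_{k+1}\bar\mu_k\Big|+|s_{k+1}-s_k-h\beta_{k+1}|\Big).
\end{align*}
Associate with $\mathbf{Z}$ the admissible feedback control
\[
u_k^{\mathbf{Z}}=\beta_{k+1}+\alpha_{k+1}(x_k-\tilde s_k),\qquad \tilde s_k=h\sum_{i=1}^k\beta_i .
\]
Under this control, the density $\nu_k$ of $x_k-\tilde s_k$ modulo $2\pi$ satisfies $\nu_{k+1}=P_{k+1}^*\nu_k$. The operators $P_k^*$ do not increase the $L^1$ norm. Hence errors only add up:
\[
\|\nu_k-\bar\mu_k\|_1\leq\mathcal{D},\qquad |\tilde s_k-s_k|\leq\mathcal{D},\qquad
|\E x_k-\tilde s_k-a_k|\leq CT\mathcal{D}.
\]
It follows that $|\E\chi(x_k)-y_k|\leq CT\mathcal{D}$. Since $|\beta_k|\leq CT^2$, we get $|\J(u^{\mathbf{Z}})-\mathcal{I}|\leq\Lambda\mathcal{D}$ with $\Lambda=CT^5$. Thus the weight $\mathcal{W}=\mathcal{I}+\Lambda\mathcal{D}$ satisfies
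\begin{equation}\label{weight}
\mathcal{W}(\mathbf{Z})\geq\J(u^{\mathbf{Z}})\geq\min\J=\mathcal{W}(\widehat{\mathbf{Z}}).
\end{equation}

\emph{Step 4: the shortest path.} By Lemma \ref{lem:HC} and the identity $P_\phi^*f=\phi\,\K_\phi^*(f/\cS(\phi))$, the weight is $N^C$-Lipschitz on these sequences for the norm $\max_k\|Z_k\|_{\X}$. Choose $\delta=\varepsilon N^{-C}$ with $C$ large. By Step 2, the minimum of $\mathcal{W}$ over $\mathcal{G}_0\times\dots\times\mathcal{G}_N$ is at most $\min\J+\varepsilon/2$.

The weight is a sum of $N$ terms, the $k$th of which depends only on $(Z_k,Z_{k+1})$. Compute each term within $\varepsilon/(4N)$, for all pairs of candidates, by the quadratures of Step 1. Then minimize the sum by dynamic programming over the sets $\mathcal{G}_k$. Since $K$ is a constant, this takes time $(N/\varepsilon)^C$. By \eqref{weight}, the control of the selected path and its computed weight are the required $u$ and $V$. The feedback is specified by finitely many rational numbers and is evaluated as in Step 1. \qed

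\subsection{Proof of Theorem \ref{thm:hard}}

Computing the size $\mathrm{MC}$ of a maximum cut of a simple graph is NP-hard \cite{GJS}. Take a graph with $n\geq2$ vertices and $m\geq1$ edges. Let $\kappa\geq2$ be an integer, to be fixed at the end. In this proof $C$ denotes absolute constants that do not depend on $\kappa$. Put
\[
\rho=\kappa mn,\qquad T=\rho^7+\rho^2,\qquad R=n\rho^7,\qquad c_i=\Big(i-\frac{n+1}{2}\Big)\rho^7 .
\]
Let $\xi=c_{\iota}+\eta$, where $\iota$ is uniform on $\{1,\dots,n\}$. The variable $\eta$ is independent of $\iota$ and has a fixed even, piecewise polynomial $C^1$ density supported in $[-1,1]$. Note that $\iota$ is a function of $\xi$.

Fix an odd piecewise polynomial $\sigma\in C^8(\R)$, supported in $[-4,4]$, with $|\sigma|\leq1$ and $\sigma=1$ on $[1,3]$. Let $\sigma_i$ be the $R$-periodization of $\sigma((x-c_i)/\rho^4)$. These functions have disjoint supports. Set $l_k=0$ if $t_k<\rho^7$ or $k=N$. Divide $[\rho^7,T)$ into $m$ windows of length $\tau=\rho^2/m$, one for each edge. In the window of the edge $\{i,j\}$, $i<j$, set
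\[
l_k(x,y)=-\big(\sigma_i(x)-\sigma_j(x)\big)\cos y .
\]
These data belong to the class in the theorem and can be evaluated in polynomial time. The number $N=T/h$ is polynomial in the size of the graph. Noting that $\tau/n=\kappa\rho$, we claim that
\begin{equation}\label{cut}
\big|\inf\J+2\kappa\rho\,\mathrm{MC}\big|\leq C\rho .
\end{equation}

\emph{Lower bound.} It suffices to consider controls with $\J(u)\leq\J(0)$. Since $|l_k|\leq1$, they satisfy $h\sum_k\E|u_k|^2\leq4\rho^2$. Let $X$ be the state at time $\rho^7$ and put $z_i=\E\sigma_i(X)$. By the Cauchy--Schwarz inequality,
\[
\E|X-c_\iota|\leq C\rho^{9/2},\qquad \E|x_k-X|\leq C\rho^2\quad(t_k\geq\rho^7).
\]
If $\iota\neq i$ and $\sigma_i(X)\neq0$, then $|X-c_\iota|\geq\rho^7/2$. The first estimate therefore gives $|z_i|\leq1/n+C\rho^{-5/2}$. The second gives $|\E\sigma_i(x_k)-z_i|\leq C\rho^{-2}$. The function $\sum_{\{i,j\}}|z_i-z_j|$, summed over the edges, is convex, so its maximum over a cube is attained at a vertex. Using $\tau\,\mathrm{MC}\leq\rho^2$, we obtain
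\[
\J(u)\geq-\tau\sum_{\{i,j\}}|z_i-z_j|-C
\geq-2\tau\,\mathrm{MC}\Big(\frac1n+C\rho^{-5/2}\Big)-C
\geq-2\kappa\rho\,\mathrm{MC}-C .
\]

\emph{Upper bound.} Let $e_i\in\{-1,1\}$ describe a maximum cut. Before time $\rho^7$ use the control $2e_\iota\rho^{-3}$, which costs $2\rho$. During the first unit of time in the window of $\{i,j\}$, $i<j$, use a constant deterministic control of modulus at most $\pi$ that brings $\cos\E x_k$ to the value $e_i$. Use the zero control in the rest of the window.

For $t_k\geq\rho^7$, Chebyshev's inequality gives
\[
\mathbb{P}\big(|x_k-c_\iota-2e_\iota\rho^4|>\rho^4\big)\leq CT\rho^{-8}\leq C/\rho .
\]
Hence $|\E\sigma_i(x_k)-e_i/n|\leq C/\rho$ for all $i$. After the first unit of a window, the expected running cost is within $C/\rho$ of $-2/n$ if the edge is cut, and of $0$ otherwise. Therefore
\[
\J(u)\leq2\rho+Cm+C\rho-\frac{2\tau}{n}\,\mathrm{MC}\leq-2\kappa\rho\,\mathrm{MC}+C\rho .
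\]

This proves \eqref{cut}. Fix $\kappa$ as a large absolute constant. If $|V-\inf\J|\leq1$, then $\mathrm{MC}$ is the integer nearest to $-V/(2\kappa\rho)$. The theorem follows. \qed

\section{Application}\label{sec:app}

Since Theorem \ref{thm:algorithm} is uniform in the step, it also applies in continuous time. Let $T\in\mathbb{N}$ and let $W$ be a Brownian motion independent of $\xi$. Consider the system $dX_t=u_t\,dt+dW_t$, $X_0=\xi$, with progressively measurable square-integrable controls and the cost
\[
\J_0(u)=\E\,\varphi\big(X_T,\E\chi(X_T)\big)+\E\int_0^T\Big[\tfrac12|u_t|^2+l\big(t,X_t,\E\chi(X_t)\big)\Big]dt .
\]

\begin{corollary}\label{cor:continuous}
Let $d\leq2$. Assume (A1)--(A3) with $\varphi$ and $l(t,\cdot,\cdot)$ in place of the $l_k$, and let $l$ be $L$-Lipschitz in $t$. Then, for $\varepsilon\in(0,1/2)$, a control with $\J_0(u)\leq\inf\J_0+\varepsilon$ can be computed in time $(T/\varepsilon)^C$.
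\end{corollary}

\begin{proof}
Take $l_k=l(t_k,\cdot,\cdot)$ for $k<N$, $l_N=\varphi$ and $w_k=W_{t_{k+1}}-W_{t_k}$. Let $\F_k$ be the information available at time $t_k$. In both problems, a control within $1$ of the infimum has expected energy at most $CT$.

Given such a continuous-time control, put $u_0=0$ and $u_k=h^{-1}\int_{t_{k-1}}^{t_k}u_t\,dt$. This discrete control is admissible, and by Jensen's inequality its energy is no larger. Conversely, extend a discrete control to a piecewise constant one, which has the same energy. In both cases $\E|X_t-x_k|\leq C\sqrt{hT}$ for $t_k\leq t\leq\min\{t_{k+1},T\}$. So each passage increases the cost by at most $CT^{3/2}\sqrt h$. Apply Theorem \ref{thm:algorithm} with accuracy $\varepsilon/2$ and with $h\leq h_0$ a sufficiently small multiple of $\varepsilon^2T^{-3}$.
\end{proof}

As an example, let $X_t\in\R$ be the phase of a noisy oscillator in a large population, with $\xi$ uniform on $[-\pi,\pi]$. A planner pays for control effort and for an external potential $\Phi(t,x)$, and is rewarded for synchrony:
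\[
\J_0(u)=\int_0^T\Big(\E\big[\tfrac12u_t^2+\Phi(t,X_t)\big]-\kappa\,\big|\E e^{iX_t}\big|^2\Big)dt,\qquad\kappa>0 .
\]
This is a cooperative version of the Kuramoto game studied in \cite{CCS}. The interaction is concave in the law of $X_t$, and the maximum principle is not sufficient. To see this, let $\Phi=0$. The zero control is an extremal, with $p=0$ and cost $0$. Under the feedback $u_t=-\sin X_t$, the law of the phase converges to the density proportional to $e^{2\cos x}$, so $|\E e^{iX_t}|\to r>0$. If $\kappa r^2>1/2$, the cost of this feedback tends to $-\infty$ linearly in $T$.

Now let $\Phi$ be periodic in $x$ and Lipschitz in $t$, with $x$-derivatives of orders $0,\dots,8$ continuous and bounded uniformly in $t$. Take $\chi(x)=(\cos x,\sin x)$ and cut off the function $-\kappa|y|^2$ smoothly outside the unit disc. Corollary \ref{cor:continuous} applies. For every fixed coupling strength $\kappa$, however large, a globally $\varepsilon$-optimal policy can be computed in time polynomial in $T$ and $1/\varepsilon$.

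\section{Conclusions}

We studied discrete-time mean-field control in dimension one or two, with additive Gaussian noise, a quadratic control cost, smooth bounded periodic state costs, a regular initial density and a small step. For this class we obtained the following results.
\begin{itemize}
\item Every solution of the maximum principle is described by a deterministic difference equation whose dimension is independent of the step and of the horizon.
\item The global optimum can be approximated in polynomial time, with no convexity assumption on the state cost. The same holds in continuous time.
\item If the period may grow with the number of steps, approximation is NP-hard, even for a scalar state that interacts through its mean.
\end{itemize}

Several cases remain open. Lemma \ref{lem:gap} fails for $d\geq3$, and we do not know whether Theorems \ref{thm:reduction} and \ref{thm:algorithm} hold there. We have not treated large steps with a fixed period, control constraints, a mean field in the dynamics, or control in the diffusion coefficient. It would also be of interest to determine how the smallest possible dimension $K$ grows with the strength of the interaction.

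\end{document}
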